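\documentclass[10pt,aps,pre,amsmath,amssymb,notitlepage,nofootinbib,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\de}{\mathrm d}

\begin{document}
\title{A Parisi formula for arbitrary cost functions under perceptron constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a cost function on the $N$-dimensional sphere under $\alpha N$ Gaussian perceptron constraints, which are non-convex when the margin is negative. The cost is arbitrary, provided that it is independent of the constraints. We prove a Parisi formula for the free energy when the constraints are imposed through a smooth convex penalty with bounded derivatives. It holds at every density, margin and positive temperature, so it covers the glassy phase. The cost enters only through its free energy in a hierarchical Gaussian field, without constraints. In general the formula is applied piece by piece on an optimized partition of the sphere. No partition is needed when this unconstrained free energy has a differentiable limit. This gives an explicit formula for a class of separable, possibly non-convex costs, to which a mixed $p$-spin glass may be added. For Lipschitz costs, the zero-temperature limit gives the ground state energy under hard constraints, up to an arbitrarily small shift of the margin. The main tool is a decomposition of any measure on the sphere into boundedly many pieces, whose free energies have bounded curvature in the order parameter.
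\end{abstract}

\maketitle

\section{Introduction}

In packing, in supervised learning and in many other problems, the admissible configurations are fixed by a large number of inequalities, and one looks for the cheapest of them. A mean-field version is the following. The configurations are the points of the sphere $\Sph=\{x\in\mathbb R^N:|x|^2=N\}$. Given $M=\lfloor\alpha N\rfloor$ independent standard Gaussian vectors $\xi^\mu$, a margin $\sigma$ and a cost $H$, we want to compute
\beq
E_N(\sigma)=\frac1N\min\big\{H(x):\ x\in\Sph,\ y_\mu(x)\ge\sigma\ \ \forall\mu\le M\big\},
\qquad y_\mu(x)=\frac{\xi^\mu\cdot x}{\sqrt N}.
\label{problem}
\eeq
For $\sigma<0$ each constraint removes a cap smaller than a hemisphere, and the admissible region is not convex.

Sclocchi and Urbani \cite{SU} proposed to study optimization under such constraints for three kinds of cost:
\begin{itemize}
\item \emph{separable} costs $\sum_iU(x_i)$, where $U$ may have several wells;
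\item \emph{non-separable convex} costs, such as random quadratic forms;
\item \emph{non-separable non-convex} costs, such as $p$-spin Hamiltonians.
\end{itemize}
They treated $U(x)=(x-1)^2/2$ with the replica symmetric ansatz, and found that the ansatz becomes unstable well before jamming. They left open both the solution of the glassy phase and the analysis of the other costs. Here we compute the free energy and the ground state energy for all three kinds of cost, with no assumption of replica symmetry.

Without a cost, the model is the spherical perceptron. Its replica solution is developed in \cite{Ga88,GR97,FP16,FPSUZ17}, and the convex case was proved in \cite{ST03}. With a cost, Gordon's inequality \cite{Go88,St13} gives a replica symmetric bound. This bound is exact for convex problems \cite{TOH}, which include the linear programming relaxation of the negative perceptron \cite{MZZ}. It is also exact for some separable non-convex problems under the replicon condition \cite{VDRGK}. The closest results beyond replica symmetry are the recent variational formulas for the spherical and Ising perceptrons \cite{OAs,OAi}; see also \cite{CCM,CCGM} and the references there. The formulas of \cite{OAs,OAi} allow non-convex penalties, which we do not. They concern the uniform measure on the sphere or on the cube, whereas our reference measure is arbitrary.

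This generality changes the nature of the problem. The usual proofs of the lower bound in a Parisi formula either add one variable to the system \cite{Pa13} or rely on an explicit computation for two coupled replicas \cite{Ta06}. Neither is available for a cost which has no structure, and which need not be related from one $N$ to the next. We use instead the following observation. Under the Gibbs measure in a hierarchical Gaussian field, \emph{the law of the field given the configuration is strongly log-concave}. Coexisting phases can therefore be separated by cutting the sphere into pieces, and on each piece the free energy has bounded curvature. We add the constraints in small blocks, keep one piece after each block, and show that almost nothing is lost.

The scheme builds on Guerra's interpolation \cite{Gu03} and on Talagrand's idea of controlling its remainder by a Gronwall inequality \cite{Ta06}. Viewing the free energy as a function of a hierarchical field with many levels is Mourrat's approach \cite{Mo21,MP20}. The control representation, and the convexity that follows from it, are due to Auffinger and Chen \cite{AC15}.

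\section{The model and its solution}

Let $P$ be a finite non-zero Borel measure on $\Sph$. For a cost $H$ at inverse temperature $\beta$ we take $P(\de x)=e^{-\beta H(x)}\de x$, where $\de x$ is the uniform probability measure. A random cost independent of the $\xi^\mu$ is handled by conditioning. We define
\beq
Z=\int P(\de x)\exp\Big[\sum_{\mu=1}^M\phi(y_\mu(x))+J(x)\Big],
\qquad F_N(P)=\frac1N\EE\ln Z .
\eeq
Throughout, $\phi$ is \emph{concave and smooth, and its derivatives of every order $\ge1$ are bounded}. Hard constraints are recovered in Sec.~\ref{sec:gs}. The term $J$ is an independent mixed $p$-spin Hamiltonian, with $\EE J(x)J(x')=N\,\Xi(x\cdot x'/N)$ for a polynomial $\Xi$ with non-negative coefficients and $\Xi(0)=0$. It may be zero. We could absorb it in $P$, but keeping it apart gives a more explicit answer for spin glass costs.

\subsection{The variational formula}

All order parameters below are probability measures with finite support. For such a measure $\zeta$ on $[0,T]$, let $\gamma(t)=\zeta([0,t])$. The Parisi equation and its diffusion are
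\beq
\partial_t\Phi=-\tfrac12\big(\Delta\Phi+\gamma(t)|\nabla\Phi|^2\big),
\qquad \de X_t=\gamma(t)\nabla\Phi(t,X_t)\,\de t+\de B_t,\quad X_0=0,
\label{pde}
\eeq
where $B$ is a Brownian motion. The equation is solved backwards from $t=T$ by the Cole--Hopf transformation. By It\^o's formula, $\nabla\Phi(t,X_t)$ is a martingale with differential $\nabla^2\Phi\,\de B$. We use Eq.~\eqref{pde} twice.

\emph{The cost.} In dimension $N$, take
\beq
\Phi(T,X)=\ln\int e^{x\cdot X-NT/2}P(\de x),\qquad \psi_P(\zeta)=\frac1N\Phi(0,0),\qquad m_t=\nabla\Phi(t,X_t).
\eeq
The value $\psi_P(\zeta)$ does not depend on the choice of $T$. It is the free energy of $P$ in a hierarchical field and does not involve the constraints.

\emph{The constraints.} In dimension one, take $T=1$, a measure $\nu$ on $[0,1]$ and the terminal condition $\phi$. Call the solution $f(q,y)$ and the diffusion $Y_q$, and set $n_q=f'(q,Y_q)$, where the prime is $\partial_y$. Define
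\beq
W(\nu)=\alpha f(0,0)+\frac12\int\big(\Xi(1)-\Xi(q)\big)\nu(\de q),
\qquad h_\nu(q)=\alpha\,\EE n_q^2+\Xi'(q).
\eeq
Writing $h_\#\nu$ for the image of $\nu$ under a map $h$, the Parisi functional is
\beq
\cP(P,\nu)=\psi_P\big((h_\nu)_\#\nu\big)+\frac12\int q\,h_\nu(q)\,\nu(\de q)+W(\nu),
\qquad \cP(P)=\inf_\nu\cP(P,\nu).
\label{functional}
\eeq
The replica symmetric ansatz of \cite{SU} corresponds to $\nu=\delta_q$. We set $\cP(0)=-\infty$.

\begin{theorem}\label{main}
Fix $\alpha>0$, and $\phi$ and $\Xi$ as above. Let $P=P_N$ be any sequence of finite non-zero measures on $\Sph$.

\emph{(a)} As $N\to\infty$,
\beq
F_N(P)=\inf_{S_1,\dots,S_N}\ \max_i\ \cP(P|_{S_i})+o(1),
\label{formula}
\eeq
where the infimum is over partitions of $\Sph$ into $N$ Borel sets, some of which may be empty.

\emph{(b)} Suppose that $P$ is invariant under a group of orthogonal maps acting transitively on its support. Then $F_N(P)=\cP(P)+o(1)$.

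\emph{(c)} Suppose that $\psi_{P_N}$ converges pointwise to a finite function $\psi$. Suppose also that, for each finite support, $\psi$ is differentiable in the weights of $\zeta$ wherever these are all positive. Then
\beq
\lim_{N\to\infty}F_N(P_N)=\inf_\nu\Big\{\psi\big((h_\nu)_\#\nu\big)+\frac12\int q\,h_\nu\,\de\nu+W(\nu)\Big\}.
\label{formula2}
\eeq
In all cases $N^{-1}\ln Z-F_N(P)\to0$ in probability.
\end{theorem}

The partition has a simple meaning. If $P$ is made of two unrelated parts, the free energy is the larger of their free energies, and each part must be allowed its own order parameter. The proof produces a partition whose number of pieces depends on the required accuracy but not on $N$.

We now fix some conventions. Adding $\epsilon q^2$ to $\Xi$ changes $F_N(P)$ by $O(\epsilon)$. By Lemma~\ref{tangent}(i) below, it also changes $\cP(P,\nu)$ by $O(\epsilon)$, uniformly in $P$ and $\nu$. So we may assume $\Xi''(0)>0$. We take $T=\alpha\|\phi'\|_\infty^2+\Xi'(1)$, so that $0\le h_\nu\le T$. Constants $C,c>0$ depend only on $\alpha,\phi,\Xi$ and on their subscripts. The expressions $o(1)$ and ``with high probability'' refer to $N\to\infty$, and are uniform in $P$ and $\nu$. We write $d_1$ for the Wasserstein distance $\int|\gamma-\gamma'|\,\de t$.

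\subsection{Convexity of the cost term and concavity of the constraint term}

Let $\rho(t)=\EE|m_t|^2/N$. This function is continuous and non-decreasing, with values in $[0,1]$. Let $\Gamma_\nu(q)=\int_0^qh_\nu$, and let $\cN(q)=\int_0^qn_s\,\de s$, which is a random variable.

\begin{lemma}\label{tangent}
\emph{(i)} With $\rho$ computed at $\zeta$,
\beq
\psi_P(\zeta')\ge\psi_P(\zeta)-\frac12\int\Big(\int_0^t\rho\Big)(\zeta'-\zeta)(\de t).
\label{psitan}
\eeq
Hence $\psi_P$ is convex and $\frac12$-Lipschitz for $d_1$, and $-T/2\le\psi_P-N^{-1}\ln P(\Sph)\le0$.

\emph{(ii)} We have $c\le h_\nu'\le C$. With $\cN$ computed at $\nu$,
\beq
-C\,\Big\|\int\cN\,\de(\nu'-\nu)\Big\|_{L^2}^2\le W(\nu')-W(\nu)+\frac12\int\Gamma_\nu\,\de(\nu'-\nu)\le0 .
\label{Wtan}
\eeq
In particular $W$ is concave and Lipschitz for $d_1$.
\end{lemma}

\begin{proof}
It\^o's formula and the inequality $u\cdot\nabla\Phi-\frac12|\nabla\Phi|^2\le\frac12|u|^2$ give the representation of \cite{AC15}, in any dimension:
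\beq
\Phi(0,0)=\max_u\ \EE\Big[\Phi\Big(T,B_T+\int_0^T\gamma u\,\de t\Big)-\frac12\int_0^T\gamma|u|^2\de t\Big].
\label{control}
\eeq
The maximum is over bounded progressively measurable $u$, and is attained at $u_t=\nabla\Phi(t,X_t)$.

For (i), use the control $m$ in the problem with $\gamma'$. The end point is then $X_T+\int(\gamma'-\gamma)m$. Bound the convex function $\Phi(T,\cdot)$ below by its tangent at $X_T$, and use $\EE\,m_T\cdot m_t=N\rho(t)$. This gives $\psi_P(\zeta')-\psi_P(\zeta)\ge\frac12\int(\gamma'-\gamma)\rho$, which is Eq.~\eqref{psitan}. The last claim follows because $\psi_P(\delta_0)=N^{-1}\ln P(\Sph)$.

For (ii), the part of $W$ containing $\Xi$ is linear in $\nu$ and drops out of Eq.~\eqref{Wtan}. The argument just given, with $\phi(y+a)\ge\phi(y)+\phi'(y)a-Ca^2$, proves the left inequality. For the right one, let $\gamma,\gamma'$ be the distribution functions of $\nu,\nu'$. Bound $\phi$ above by its tangent at $Y_1$. The payoff of any control $u$ in the problem with $\gamma'$ is then at most
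\[
f(0,0)+\EE\int_0^1\Big(\gamma'un-\tfrac12\gamma'u^2-\tfrac12\gamma n^2\Big)\de q
\le f(0,0)+\frac12\int_0^1(\gamma'-\gamma)\,\EE n_q^2\,\de q .
\]
Finally, $h_\nu'=\alpha\EE f''(q,Y_q)^2+\Xi''$. We have $f''\le0$ because Gaussian convolution preserves concavity and log-concavity. Each Cole--Hopf step replaces $f''$ by an average of $f''$ plus a non-negative variance term, so $f''\ge\inf\phi''$.
\end{proof}

At finite $N$, $\psi_P$ is a smooth function of the positive weights of $\zeta$ and of a dilation of its support. Its derivatives are read off from Eq.~\eqref{psitan}. It is also increasing in $P$.

\section{The decomposition into phases}

Fix small numbers $b_*,\lambda>0$ and an integer $K\ge1/\lambda$. From now on $\zeta=(\zeta_0,\dots,\zeta_K)$ lives on the grid $t_j=jT/K$, unless we say otherwise, and $\|\cdot\|$ is the $\ell^1$ norm of the weights. Put $\gamma_j=\zeta_0+\dots+\zeta_{j-1}$, so that $\gamma_{K+1}=1$. Define
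\beq
\omega_j=\frac{(j+1)^{1/6}-j^{1/6}}{(K+1)^{1/6}},\qquad
\cD=\{\zeta:\zeta\ge\lambda\omega\},\qquad \cD'=\{\zeta:\zeta\ge\lambda\omega/2\}.
\eeq
The set $\cD'$ is a neighborhood of $\cD$ in the simplex. The exponent is chosen so that
\beq
\gamma_j^3\ge c_\lambda\sqrt{j/K}\qquad\text{on }\cD'.
\label{floor}
\eeq
For a scale $b\in[b_*,1]$, let $\psi_P^b(\zeta)$ be $\psi_P$ evaluated at the image of $\zeta$ under $t\mapsto bt$. The final time is then $bT$, and we rescale the profile to $\rho(t)=\EE|m_{bt}|^2/N$.

\subsection{The law of the field}

Fix $P$, $b$ and $\zeta\in\cD'$. Run the diffusion $X$, with filtration $\cF_t$, and then draw $x$ from the probability measure proportional to $e^{x\cdot X_{bT}}P(\de x)$. Call the joint law $Q$. Then $m_t=\EE_Q[x|\cF_t]$. Write
\[
X_{bt_j}=s(z_1+\dots+z_j),\qquad s^2=bT/K,\qquad \Phi_j=\Phi(bt_j,X_{bt_j}).
\]
By Girsanov's theorem, the law of $z_j$ given $z_1,\dots,z_{j-1}$ has density $e^{\gamma_j(\Phi_j-\Phi_{j-1})}$ with respect to the standard Gaussian measure. Multiplying these densities gives
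\beq
Q(\de x,\de z)\ \propto\ \exp\Big[x\cdot X_{bT}-\sum_{j=0}^K\zeta_j\Phi_j-\frac{|z|^2}2\Big]P(\de x)\,\de z .
\label{joint}
\eeq
Each $\Phi(t,\cdot)$ is convex and $\sqrt N$-Lipschitz. Therefore, \emph{given $x$, the law of $z$ has a log-concave density with respect to the standard Gaussian measure}. Such a law has covariance at most the identity, and satisfies
\beq
\ln\EE e^{V}\le\EE V+\tfrac12\mathrm{Lip}(V)^2
\label{herbst}
\eeq
for every Lipschitz function $V$. These are the Brascamp--Lieb inequality and the Bakry--\'Emery--Herbst bound \cite{BGL}.

The next lemma expresses a restriction of $P$ and a change of $\zeta$ in terms of $Q$.

\begin{lemma}\label{change}
Let $\zeta'\in\cD'$ and $P(S)>0$. Put $c_j=1-\gamma_j/\gamma_j'$ and $V=\sum_{j=1}^Kc_j(\Phi_j-\Phi_{j-1})$. Then
\beq
\frac1{\gamma_1'}\ln\EE_Q\big[1_S(x)e^{\gamma_1'V}\big]\le N\big(\psi^b_{P|_S}(\zeta')-\psi^b_P(\zeta)\big)\le\ln\EE_Q\big[1_S(x)e^{V}\big].
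\label{twosided}
\eeq
\end{lemma}

\begin{proof}
Let $\Phi_j'$ be the analogue of $\Phi_j$ for $P|_S$ and $\zeta'$, evaluated at the same $z$. Set
$L_j=\Phi_j'-\Phi_j+\sum_{i\le j}c_i(\Phi_i-\Phi_{i-1})$. Then
\[
\gamma_j'(L_j-L_{j-1})=\gamma_j'(\Phi_j'-\Phi_{j-1}')-\gamma_j(\Phi_j-\Phi_{j-1}),
\]
so $e^{\gamma_j'(L_j-L_{j-1})}$ has conditional mean one under $Q$. Since $\gamma_1'\le\gamma_j'\le1$, Jensen's inequality shows that $e^{L_j}$ is a submartingale and $e^{\gamma_1'L_j}$ is a supermartingale. Now $L_0$ is the middle term of Eq.~\eqref{twosided}, and $L_K=\ln Q(S|z)+V$. It remains to use $Q(S|z)^{\gamma_1'}\ge Q(S|z)$.
\end{proof}

Taking $\zeta'=\zeta$, we see that any partition into $n$ sets satisfies
\beq
\psi_P^b(\zeta)-\frac{\ln n}{N\gamma_1}\le\max_i\psi^b_{P|_{S_i}}(\zeta)\le\psi_P^b(\zeta).
\label{dominant}
\eeq
We call a piece that attains this maximum \emph{dominant at $\zeta$}.

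\subsection{Regular pieces}

We say that $P$ is \emph{$\epsilon$-regular at scale $b$} if for every $\zeta\in\cD$ there is a linear form $p$ such that
\beq
\psi_P^b(\zeta+v)\le\psi_P^b(\zeta)+p(v)+\Lambda\|v\|^2+\epsilon\qquad\text{whenever }\zeta+v\in\cD'.
\label{regular}
\eeq
The constant $\Lambda=C_\lambda$ is fixed by the proof below. It is essential that it does not depend on $K$. We call a set $S$ \emph{light} if $P(S)\le e^{-C_0N}P(\Sph)$, where $C_0$ is a sufficiently large constant.

\begin{lemma}\label{phases}
For every $\epsilon>0$, $P$ and $b$, there is a partition of $\Sph$ into at most $C_{\lambda,K,\epsilon}$ Borel sets $S$, such that each $S$ is light or $P|_S$ is $\epsilon$-regular at scale $b$. A measure as in Theorem~\ref{main}(b) is itself $0$-regular.
\end{lemma}

\begin{proof}
Fix $\zeta\in\cD$ and let $\zeta'=\zeta+v\in\cD'$. For a sequence with $c_{K+1}=0$ put $[c]=\sum_{j=1}^K\sqrt{j/K}\,|c_j-c_{j+1}|$. Summation by parts gives
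\[
V=\sum_{j=1}^K(c_j-c_{j+1})(\Phi_j-\Phi_0).
\]
Since $\Phi_j$ is $\sqrt{Nt_j}$-Lipschitz in $z$, we get $\mathrm{Lip}(V)\le C\sqrt N\,[c]$.

Let $a_j(x)=N^{-1}\EE_Q[\Phi_j-\Phi_0\,|\,x]$. We claim that $|a_j(x)|\le C\sqrt{j/K}$. Integration by parts in Eq.~\eqref{joint} gives $|\EE_Q[z_i|x]|\le2s\sqrt N$. With the covariance bound, this yields $\EE_Q[|X_{bt_j}|\,|\,x]\le C\sqrt{Nt_j}$. Equation~\eqref{control} on $[0,bt_j]$ gives $|\Phi(bt_j,0)-\Phi_0|\le CN\sqrt{t_j}$. The claim follows from the Lipschitz property of $\Phi$.

With $u_j=\gamma_j'-\gamma_j$ we have
\[
c_j=\frac{u_j}{\gamma_j'}=\frac{u_j}{\gamma_j}-\tilde c_j,\qquad \tilde c_j=\frac{u_j^2}{\gamma_j\gamma_j'} .
\]
Here $|u_j|\le\|v\|$ and $u_{j+1}-u_j=v_j$. Put $\underline\gamma_j=\min(\gamma_j,\gamma_j')$. Then
\[
|c_j-c_{j+1}|\le\frac{|v_j|+\|v\|\zeta_j'}{\underline\gamma_j^2},\qquad
|\tilde c_j-\tilde c_{j+1}|\le\frac{2\|v\||v_j|+\|v\|^2(\zeta_j+\zeta_j')}{\underline\gamma_j^3}.
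\]
By Eq.~\eqref{floor}, $[c]\le C_\lambda\|v\|$ and $[\tilde c]\le C_\lambda\|v\|^2$. Equation~\eqref{herbst} now gives
\beq
\frac1N\ln\EE_Q[e^V|x]\le p_x(v)+\Lambda\|v\|^2,\qquad
p_x(v)=\sum_{j=1}^K\Big(\frac{u_j}{\gamma_j}-\frac{u_{j+1}}{\gamma_{j+1}}\Big)a_j(x).
\label{px}
\eeq
The form $p_x$ is linear in $v$, and depends on $x$ only through the bounded vector $a(x)\in\mathbb R^K$. In the transitive case $a(x)$ is constant on the support of $P$, so Lemma~\ref{change} gives Eq.~\eqref{regular} with $\epsilon=0$.

In general, cut the range of $a$ into $C_{\lambda,K,\epsilon}$ small cubes and take their preimages. By Lemma~\ref{change} and Eq.~\eqref{px}, each preimage $S'$ has a linear form $p$ with
\[
\psi^b_{P|_{S'}}(\zeta+v)\le\psi^b_P(\zeta)+p(v)+\Lambda\|v\|^2+\epsilon/2\qquad\text{whenever }\zeta+v\in\cD'.
\]
Suppose that $P$ is not $\epsilon$-regular, and make this cut at a point $\zeta$ where Eq.~\eqref{regular} fails for every $p$. Then, for each $S'$, the function $\psi^b_{P|_{S'}}$ is smaller than $\psi^b_P$ by at least $\epsilon/2$ at some point of $\cD'$. It is nowhere larger.

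Repeat the operation on every piece which is neither regular nor light, where lightness refers to the original $P$. By Lemma~\ref{tangent}(i), the functions attached to the pieces that are not light are uniformly Lipschitz, and take values in one interval of length $C_0+T/2$. Each cut lowers the function by at least $\epsilon/4$ at some point of a fixed finite net of $\cD'$. So the number of generations is bounded by $C_{\lambda,K,\epsilon}$.
\end{proof}

By Eq.~\eqref{dominant} and Lemma~\ref{tangent}(i), a dominant piece of this partition is not light when $N$ is large. It is therefore regular.

\section{Adding the constraints}

\subsection{The distribution of overlaps}

Let $x^1,x^2$ be two samples of $Q$ which share $\cF_{bt_j}$ and are conditionally independent. Put $R_j=x^1\cdot x^2/N$. We show that regularity makes these overlaps concentrate, and that this survives a small perturbation of the system.

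\begin{lemma}\label{overlap}
Let $\kappa$ be small enough, depending on $b_*,\lambda,K$. Let $P$ be $\kappa^2$-regular at scale $b$, let $\zeta\in\cD$, and let $\rho$ be the profile of $(P,b,\zeta)$. Consider a second system $(\tilde P,\tilde b,\tilde\zeta)$, with $\tilde b\in[b_*,1]$, such that
\[
\sup_{\cD'}\big|\psi_{\tilde P}^{\tilde b}-\psi_P^b\big|\le\kappa^2,\qquad|\tilde b-b|\le\kappa^2,\qquad\|\tilde\zeta-\zeta\|\le\kappa .
\]
Then the overlaps of the second system satisfy
\beq
\sum_{j=0}^K\tilde\zeta_j\,\EE\big(R_j-\rho(t_j)\big)^2\le8\max_j\zeta_j+C_{b_*,\lambda,K}\,\kappa+o(1).
\label{conc}
\eeq
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$ may depend on $b_*,\lambda,K$, and all random variables refer to the second system. Let $I_j=[\tilde bt_{j-1},\tilde bt_j]$, and let $A_j\in[0,1]$ be the time average of $|m_t|^2/N$ over $I_j$.

We first show that $A_j$ concentrates. Applying Eq.~\eqref{regular} to $\pm v$ and using convexity, we get
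\[
\psi_{\tilde P}^{\tilde b}(\zeta+v)=\psi_P^b(\zeta)+p(v)+O(\kappa^2)\qquad\text{for }\|v\|\le3\kappa .
\]
Apply Lemma~\ref{change} to the second system, with $S=\Sph$ and $\zeta'=\tilde\zeta\pm\kappa v^j$, where $v^j=\delta_{t_{j-1}}-\delta_{t_j}$. The left inequality implies
\[
\EE\big(V/N\mp\kappa\,p(v^j)\big)_+\le O(\kappa^2)+o(1).
\]
Only $c_j$ is non-zero here, and $c_j\tilde\gamma_j=\pm\kappa+O(\kappa^2)$. By It\^o's formula,
\[
\Phi_j-\Phi_{j-1}=\tfrac12\tilde\gamma_jN|I_j|A_j+\int_{I_j}m_t\cdot\de B_t ,
\]
and the last term is $O(\sqrt N)$ in $L^2$. The two signs together give $\EE|A_j-2Kp(v^j)/(bT)|\le O(\kappa)+o(1)$. The same holds in the first system. Hence, if $\bar\rho_j$ is the average of $\rho$ over $[t_{j-1},t_j]$,
\beq
\EE|A_j-\bar\rho_j|\le O(\kappa)+o(1).
\label{Aj}
\eeq
Set $\bar\rho_0=0$ and $\bar\rho_{K+1}=\bar\rho_{K+2}=1$.

Next we bound the first two moments of $R_j$. Since $|m_t|^2$ is a submartingale,
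\[
\EE R_j=\EE|m_{\tilde bt_j}|^2/N\ge\bar\rho_j-O(\kappa)-o(1).
\]
Let $j\le K-2$. Since $\int\EE\|\nabla^2\Phi(t,X_t)\|_F^2\,\de t\le N$, there is $t\in I_{j+1}$ with $\EE\|\nabla^2\Phi(t,X_t)\|_F^2=O(N)$. Differentiating a Cole--Hopf step twice shows that the Hessian equals the conditional mean of the next Hessian, plus $\tilde\gamma_i$ times the conditional covariance of the next gradient. The final Hessian is $\mathrm{Cov}(x|z)$. Therefore $\tilde\gamma_1\mathrm{Cov}(x|\cF_t)\preceq\nabla^2\Phi(t,X_t)$. By Jensen's inequality,
\[
\EE R_j^2=\frac{\EE\big\|\EE[xx^{\mathsf T}|\cF_{\tilde bt_j}]\big\|_F^2}{N^2}
\le\frac{\EE\big\|m_tm_t^{\mathsf T}+\mathrm{Cov}(x|\cF_t)\big\|_F^2}{N^2}
\le\frac{\EE|m_t|^4}{N^2}+o(1).
\]
Also $|m_t|^2/N\le\EE[A_{j+2}|\cF_t]$. With Eq.~\eqref{Aj} we obtain $\EE R_j^2\le\bar\rho_{j+2}^2+O(\kappa)+o(1)$. This bound is trivial for $j\ge K-1$.

Since $\bar\rho_j\le\rho(t_j)\le\bar\rho_{j+2}$, the two bounds give
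\[
\EE\big(R_j-\rho(t_j)\big)^2\le4(\bar\rho_{j+2}-\bar\rho_j)+O(\kappa)+o(1).
\]
The differences sum to at most $2$, which proves Eq.~\eqref{conc}.
\end{proof}

\subsection{The effect of one block}

Write $J=\sum_{\mu\le M}J^\mu$ with independent identically distributed Gaussian terms. We call $\exp[\phi(y_\mu(x))+J^\mu(x)]$ a \emph{factor}.

We need two elementary bounds. Multiply $P$ by $i\le M$ factors independent of it. Then $\psi$ is a $C/\sqrt N$-Lipschitz function of the underlying standard Gaussian variables. So it deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cN\epsilon^2}$. By Lemma~\ref{tangent}(i) and a net argument, all these deviations are $o(1)$ with high probability, simultaneously for all $i$ and all order parameters on $[0,T]$. The case $\zeta=\delta_0$ gives the last claim of Theorem~\ref{main}. Moreover, one factor changes $N\EE\psi$ by at most $C$. This follows from Jensen's inequality applied to Eq.~\eqref{incr} below.

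We also use three standard properties of Ruelle cascades \cite{Pa13,PT07}. Let $(w_a)_{a\in\mathbb N^K}$ be the cascade with parameters $0<\gamma_1<\dots<\gamma_K<1$. Attach independent Gaussian increments to the edges of the tree, and let $X(a)$ be their sum along the path to the leaf $a$. Let $a\wedge a'$ be the number of edges shared by two paths.
\begin{enumerate}
\item The quantity $\EE\ln\sum_aw_ae^{\Phi_K(X(a))}$ is the result of the Cole--Hopf recursion with exponents $\gamma_K,\dots,\gamma_1$.
\item The normalized weights proportional to $w_ae^{\Phi_K(X(a))}$ form again a cascade with the same parameters, after a relabeling that preserves $a\wedge a'$.
\item Two leaves drawn from these weights have $a\wedge a'=j$ with probability $\zeta_j$. Given this event, their increments are two copies of the tilted chain $(z_i)$, which agree up to step $j$ and are conditionally independent afterwards.
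\end{enumerate}

\begin{lemma}\label{block}
There is $\kappa>0$, depending on $b_*,\lambda,K$, such that the following holds for all sufficiently small $\delta>0$. Let $P$ be $\delta^2$-regular at a scale $b\ge b_*+\delta$. Let $\zeta\in\cD$ have profile $\rho$. Let $P'$ be $P$ multiplied by $\delta M+O(1)$ new factors. Then with high probability, for all $\tilde\zeta$ with $\|\tilde\zeta-\zeta\|\le\kappa$,
\beq
\Big|\psi_{P'}^{b-\delta}(\tilde\zeta)-\psi_P^b(\tilde\zeta)-\delta\Big[W(\rho_\#\zeta)+\frac12\int t\rho(t)\,\zeta(\de t)\Big]\Big|\le C\delta\sqrt{\max_j\zeta_j}\,.
\label{blockeq}
\eeq
\end{lemma}

\begin{proof}
Since $\max_j\zeta_j\ge1/(K+1)$, we can choose $\kappa\le1/(K+1)$ so that the right side of Eq.~\eqref{conc} is at most $9\max_j\zeta_j$ for large $N$. Add the factors one at a time, and then lower the scale from $b$ to $b-\delta$. If $C\delta\le\kappa^2$, then with high probability every intermediate system satisfies the hypotheses of Lemma~\ref{overlap}.

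Consider an intermediate measure $\tilde P$, and the cascade associated with $\tilde\zeta$. Let $\langle\cdot\rangle$ be the Gibbs measure on pairs $(x,a)$ proportional to $w_ae^{x\cdot X(a)}\tilde P(\de x)$. By property 1, the next factor increases $N\psi$ on average by
\beq
\EE\ln\big\langle e^{\phi(y_\mu(x))+J^\mu(x)}\big\rangle .
\label{incr}
\eeq
Put $q_j=\rho(t_j)$. We replace $y_\mu(x)$ by $y(a)+\sqrt{1-q_K}\,g$. Here $y(a)$ is Gaussian with covariance $q_{a\wedge a'}$, and the standard Gaussian $g$ is integrated inside the logarithm. We replace $J^\mu$ in the same way, using the covariance $(N/M)\Xi(q_{a\wedge a'})$ and keeping its total variance.

In the Gaussian interpolation between the old and the new fields, the one-replica terms cancel because the variances agree. The two-replica term is at most
\[
C\,\EE\big\langle|x\cdot x'/N-q_{a\wedge a'}|\big\rangle\le C\sqrt{\max_j\zeta_j},
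\]
by property 3 and Lemma~\ref{overlap}. After the replacement nothing depends on $x$. By properties 1 and 2, Eq.~\eqref{incr} has become $W(\rho_\#\tilde\zeta)/\alpha+o(1)$.

For the change of scale, Eq.~\eqref{psitan} gives $\partial_b\psi^b(\tilde\zeta)=-\frac12\sum_j\tilde\zeta_jt_j\EE R_j$. By Lemma~\ref{overlap}, we may replace $\EE R_j$ by $q_j$ with the same error.

Summing these contributions, and replacing $\tilde\zeta$ by $\zeta$ at a cost $C\delta\kappa$, proves Eq.~\eqref{blockeq} for the mean of $\psi_{P'}^{b-\delta}(\tilde\zeta)$. Concentration completes the proof.
\end{proof}

\section{The interpolation}

Fix $\nu$ and write $h=h_\nu$ and $\zeta^*=h_\#\nu$. Extend $h$ to $\mathbb R$ with slope one outside $[0,1]$, and let $\Gamma(q)=\int_0^qh$. Extend $\cN$ by constants. Let $\Theta$ be the Legendre transform of $\Gamma$, and let $r=\Theta'=h^{-1}$. By Lemma~\ref{tangent}(ii), $r$ is Lipschitz and
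\beq
r(0)\le0,\qquad r(T)\ge1,\qquad 0\le\Theta(t)+\Gamma(q)-tq\le C\big(q-r(t)\big)^2 .
\label{fenchel}
\eeq
For any finitely supported $\zeta$ on $[0,T]$ define
\beq
\begin{split}
\cA_b(P,\zeta)&=\psi_P^b(\zeta)+b\Big[W(\nu)+\frac12\int\Gamma\,\de\nu+\frac12\int\Theta\,\de\zeta\Big],\\
D(\zeta)&=\Big\|\int\cN(r(t))\,(\zeta-\zeta^*)(\de t)\Big\|_{L^2}^2 .
\end{split}
\eeq
Both are convex in $\zeta$ and $C$-Lipschitz for $d_1$. The two ends of the interpolation are
\beq
\cA_1(P,\zeta^*)=\cP(P,\nu),\qquad \big|\cA_b(P,\zeta)-N^{-1}\ln P(\Sph)\big|\le Cb .
\label{ends}
\eeq

To keep the weights small we use the penalty
\beq
\Pi(\zeta)=\lambda K\sum_j(\zeta_j-\lambda\omega_j)^2 .
\eeq
Its quadratic part satisfies $\lambda K\sum_jv_j^2\ge\frac\lambda2\|v\|^2$. Every measure on $[0,T]$ has a \emph{smoothing}, meaning an element of $\cD$ within $d_1$-distance $C\sqrt\lambda$ for which $\Pi\le\sqrt\lambda$. To construct it, spread the mass of each point uniformly over $\lceil\sqrt\lambda K\rceil$ nearby grid points, multiply by $1-\lambda$, and add $\lambda\omega$. Let $\zeta^\circ$ be a smoothing of $\zeta^*$.

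We will apply Lemma~\ref{block} only at points where $\Pi\le C$. At such points
\[
\sqrt{\max_j\zeta_j}\le\eta:=\Big(K^{-1/6}+\sqrt{C/(\lambda K)}\Big)^{1/2}.
\]
The lemma then says that, for $\|\tilde\zeta-\zeta\|\le\kappa$,
\beq
\big|\cA_{b-\delta}(P',\tilde\zeta)-\cA_b(P,\tilde\zeta)-\delta\cR\big|\le C\delta\eta ,
\label{step}
\eeq
where the remainder does not depend on $\tilde\zeta$:
\[
\cR=W(\rho_\#\zeta)-W(\nu)-\frac12\int\Gamma\,\de\nu+\frac12\int\big(t\rho(t)-\Theta(t)\big)\zeta(\de t).
\]
Use Eq.~\eqref{Wtan} with $\nu'=\rho_\#\zeta$, Eq.~\eqref{fenchel}, and the Lipschitz continuity of $\cN$. We obtain
\beq
-C\Big[D(\zeta)+\int(\rho-r)^2\de\zeta\Big]\le\cR\le0 .
\label{rem}
\eeq

We split the factors into blocks of size $\delta M+O(1)$ and put $b_i=1-i\delta$. We stop at the first index $I$ with $b_I\le2b_*$. With high probability, the factors left over change $N^{-1}\ln Z$ by at most $Cb_*$. The limits are taken in the order
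\[
N\to\infty,\qquad\delta\to0,\qquad K\to\infty,\qquad\lambda\to0,\qquad b_*\to0 .
\]
All estimates are uniform in $P$, so they apply to each block conditionally on the previous ones.

\subsection{The upper bound}

Let $P$ be arbitrary, and partition it by Lemma~\ref{phases} with $\epsilon=\delta^2$. On a regular piece, Eqs.~\eqref{step} and \eqref{rem} show that one block increases $\cA(\cdot,\zeta^\circ)$ by at most $C\delta\eta$. On a light piece, $\cA$ starts at least $C_0-T/2$ below its value for $P$, and increases by at most $C\delta$. By Eq.~\eqref{dominant}, with high probability
\beq
\cA_{b-\delta}(P',\zeta^\circ)\le\cA_b(P,\zeta^\circ)+C\delta\eta .
\label{upstep}
\eeq
Summing over the blocks and using Eq.~\eqref{ends}, we get $F_N(P)\le\cP(P,\nu)+C(\eta+\sqrt\lambda+b_*)+o(1)$. Hence, uniformly in $P$,
\beq
F_N(P)\le\cP(P)+o(1).
\label{upper}
\eeq
For a partition into $N$ sets, Gaussian concentration gives $F_N(P)\le\max_iF_N(P|_{S_i})+o(1)$. This proves the upper bound in all parts of Theorem~\ref{main}. In case (c) we also use that $\psi_{P_N}\to\psi$ uniformly on measures on $[0,T]$, by Lemma~\ref{tangent}(i).

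\subsection{The choice of the order parameter}

We claim that for every $P$ there is a $\nu$ such that
\beq
\cA_1(P,\zeta)\ge\cP(P,\nu)-\sqrt\lambda\qquad\text{for all }\zeta\text{ on }[0,T].
\label{fixed}
\eeq
Let $\nu,\nu'$ range over the probability measures on $\{0,1/k,\dots,1\}$. Consider $\cA_1(P,(h_\nu)_\#\nu')$, with $\cA_1$ built from $\nu$. This is continuous in $(\nu,\nu')$ and convex in $\nu'$. By Kakutani's fixed point theorem, there is a $\nu$ for which $\nu'=\nu$ is a minimizer. The minimum is then $\cP(P,\nu)$.

Now take any $\zeta$, and move the mass lying outside $[h(0),h(1)]$ to the nearest end point. This does not increase $\cA_1$. Indeed the first variation of $\cA_1$ is $\frac12\int_0^t(r-\rho)$, while $r\le0\le\rho$ to the left of the interval and $r\ge1\ge\rho$ to its right. Rounding to the points $h(i/k)$ then costs at most $C/k$. Taking $k$ large proves Eq.~\eqref{fixed}.

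\subsection{The lower bound}

Let $\cB_b(P,\zeta)=\cA_b(P,\zeta)+D(\zeta)+\Pi(\zeta)$. Suppose that we have a measure $P$, an order parameter $\nu$, and a restriction $P_0$ of $P$ such that
\beq
P_0\text{ is $\delta^2$-regular at scale }1,\qquad \min_\cD\cB_1(P_0,\cdot)\ge\cP(P,\nu)-2\sqrt\lambda .
\label{start}
\eeq
We will prove that, for $K$ large and $\delta$ small,
\beq
F_N(P)\ge\cP(P,\nu)-C_{b_*}\sqrt\lambda-Cb_*-o(1).
\label{lower}
\eeq

We construct measures $P_i$, each $\delta^2$-regular at scale $b_i$. Given $P_i$, write $\cB_i=\cB_{b_i}(P_i,\cdot)$ and let $\zeta^i$ be its minimizer on $\cD$. Multiply $P_i$ by the next block to get $P_i'$, and decompose $P_i'$ by Lemma~\ref{phases} at scale $b_{i+1}$. Let $P_{i+1}$ be a piece that is dominant at $\zeta^i$. The quantity to control is the deficit
\[
\Delta_i=\cP(P,\nu)-\cB_i(\zeta^i).
\]
Comparison with $\zeta^\circ$ shows that $\Pi(\zeta^i)\le C$, so Eq.~\eqref{step} applies at $\zeta^i$. We take $K$ so large that $C_\lambda\eta\le\sqrt\lambda$ for each of the constants $C_\lambda\ge1$ below.

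\medskip
\emph{Step 1: the deficit controls $D$.}
Restriction only lowers $\cA$. So Eq.~\eqref{upstep} gives $\cB_i(\zeta^\circ)\le\cP(P,\nu)+C\sqrt\lambda$. Since $D$ is quadratic and the other terms are convex, the minimality of $\zeta^i$ gives
\[
\cB_i(\zeta^\circ)-\cB_i(\zeta^i)\ge\Big\|\int\cN(r)\,\de(\zeta^\circ-\zeta^i)\Big\|_{L^2}^2\ge D(\zeta^i)-C\sqrt\lambda .
\]
Therefore
\beq
0\le D(\zeta^i)\le\Delta_i+C\sqrt\lambda .
\label{s1}
\eeq

\emph{Step 2: $D$ controls the remainder.}
Let $\rho$ be the profile of $(P_i,b_i,\zeta^i)$. Up to a constant, the first variation of $\cA_{b_i}+D$ at $\zeta^i$ is
\[
G(t)=\frac{b_i}2\int_0^t(r-\rho)+G_D(t),\qquad \mathrm{Lip}(G_D)\le C\sqrt{D(\zeta^i)} .
\]
Minimality and the convexity of $\Pi$ give $\int G\,\de\zeta^i\le\int G\,\de\zeta+\Pi(\zeta)$ for all $\zeta\in\cD$. Take for $\zeta$ a smoothing of the Dirac mass at a minimum of $G$ on $[0,T]$. Then
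\beq
\int(G-\min G)\,\de\zeta^i\le C\sqrt\lambda .
\label{Gmin}
\eeq
Fix $t\in[0,T]$. Put $e=r(t)-\rho(t)$, $\ell=\mathrm{Lip}(r)$ and $t'=t-e/\ell$. The point $t'$ lies in $[0,T]$, because $r(0)\le0\le\rho(t)\le1\le r(T)$. Since $\rho$ is non-decreasing, $\int_t^{t'}\rho\ge\rho(t)(t'-t)$. Hence
\[
\min G-G(t)\le G(t')-G(t)\le-\frac{b_ie^2}{4\ell}+\frac{C\sqrt{D(\zeta^i)}\,|e|}{\ell}.
\]
It follows that $e^2\le C_{b_*}[G(t)-\min G+D(\zeta^i)]$. Integrate this against $\zeta^i$, and use Eqs.~\eqref{rem}, \eqref{s1} and \eqref{Gmin}. The remainder of block $i$ satisfies
\beq
\cR\ge-C_{b_*}\big(\Delta_i+C\sqrt\lambda\big).
\label{s2}
\eeq

\emph{Step 3: keeping one piece costs little.}
Write $\cA=\cA_{b_i}(P_i,\cdot)$ and $\cA^+=\cA_{b_{i+1}}(P_{i+1},\cdot)$. By Eq.~\eqref{step} and dominance,
\[
\cA^+(\zeta^i)\ge\cA(\zeta^i)+\delta\cR-C\delta\eta .
\]
By Eq.~\eqref{step} and the regularity of $P_i$, there is a linear form $p$ such that, for $\|v\|\le\kappa$ and $\delta\le\eta$,
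\[
\begin{split}
\cA(\zeta^i+v)&\le\cA(\zeta^i)+p(v)+\Lambda\|v\|^2+\delta\eta,\\
\cA^+(\zeta^i+v)&\le\cA(\zeta^i)+\delta\cR+p(v)+\Lambda\|v\|^2+C\delta\eta .
\end{split}
\]
Both functions are convex. Their gradients at $\zeta^i$, evaluated on $v$, are therefore at most $p(v)+\Lambda\|v\|^2+C\delta\eta$. Apply this to $\pm v$ with $\|v\|=\sqrt{\delta\eta}\le\kappa$. We find
\[
\big|(\nabla\cA^+-\nabla\cA)(\zeta^i)\cdot v\big|\le C_\lambda\sqrt{\delta\eta}\,\|v\|
\]
for every $v$ of total mass zero. If $\zeta^i+v\in\cD$, then $\nabla\cB_i(\zeta^i)\cdot v\ge0$. The strong convexity of $\Pi$ now gives
\[
\cB_{i+1}(\zeta^i+v)\ge\cB_{i+1}(\zeta^i)-C_\lambda\sqrt{\delta\eta}\,\|v\|+\frac\lambda2\|v\|^2\ge\cB_{i+1}(\zeta^i)-C_\lambda\delta\eta .
\]
Consequently
\beq
\Delta_{i+1}\le\Delta_i-\delta\cR+C_\lambda\delta\eta .
\label{s3}
\eeq
This is where we need $\Lambda$ to be independent of $K$: it allows the choice $C_\lambda\eta\le\sqrt\lambda$.

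\medskip
Equations~\eqref{s2} and \eqref{s3} give $\Delta_{i+1}\le\Delta_i+C_{b_*}\delta(\Delta_i+C\sqrt\lambda)$. Since $\Delta_0\le2\sqrt\lambda$ and $I\le1/\delta$, Gronwall's lemma gives $\Delta_I\le C_{b_*}\sqrt\lambda$. By Eq.~\eqref{ends},
\[
\cP(P,\nu)-C_{b_*}\sqrt\lambda\le\cB_I(\zeta^\circ)\le\frac1N\ln P_I(\Sph)+Cb_*+C\sqrt\lambda .
\]
The measure $P_I$ is a restriction of $P$ multiplied by the factors of the first $I$ blocks. Adding the remaining factors proves Eq.~\eqref{lower}.

\medskip
It remains to arrange Eq.~\eqref{start} in the three cases of Theorem~\ref{main}.

In case (b), $P$ is regular by Lemma~\ref{phases}. Take $P_0=P$, and take $\nu$ from Eq.~\eqref{fixed}.

In case (a), use the partition of Lemma~\ref{phases} at scale $1$, which has fewer than $N$ pieces when $N$ is large. Apply the previous argument to each regular piece $S$, with its own $\nu$. Since $F_N(P)\ge F_N(P|_S)$, this bounds $\cP(P|_S)$ by $F_N(P)$ up to the error in Eq.~\eqref{lower}. For a light piece, the choice of $C_0$ and Jensen's inequality give
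\[
\cP(P|_S)\le N^{-1}\ln P(\Sph)-C_0+C\le F_N(P).
\]

In case (c), take $\nu$ from Eq.~\eqref{fixed}. Let $\zeta$ minimize $\cB_1(P,\cdot)$ on $\cD$, and let $P_0$ be a regular piece dominant at $\zeta$. The convex functions $\psi_P$ and $\psi_{P_0}$ are at most $\psi+o(1)$ on $\cD'$, and both equal $\psi(\zeta)+o(1)$ at $\zeta$. The function $\psi$ is convex and differentiable, so it is $C^1$ near the compact set $\cD$. Both gradients at $\zeta$ are therefore $\nabla\psi(\zeta)+o(1)$. By convexity, $\min_\cD\cB_1(P_0,\cdot)\ge\min_\cD\cB_1(P,\cdot)-o(1)$, which gives Eq.~\eqref{start}.

Letting $\lambda\to0$ and then $b_*\to0$ completes the proof of Theorem~\ref{main}.\hfill$\square$

\section{Explicit costs and the ground state}\label{sec:gs}

\subsection{Separable and spin glass costs}

Divide the coordinates into finitely many classes $k$, with limiting proportions $\pi_k>0$. To each class attach a potential $U_k$, equal to a polynomial of degree at most two plus a bounded Lipschitz function. Consider
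\beq
H(x)=\sum_{i=1}^NU_{k(i)}(x_i)+H_{\rm sg}(x),
\label{cost}
\eeq
where $H_{\rm sg}$ is a mixed $p$-spin Hamiltonian with polynomial covariance, or zero. This family contains the toy model of \cite{SU}, potentials with several wells, and $p$-spin costs. After a rotation, it also contains quadratic forms with finitely many eigenvalues, each of extensive multiplicity. We take $P=e^{-\beta\sum_iU_{k(i)}(x_i)}\de x$ and $J=-\beta H_{\rm sg}$.

Let $\varphi_{k,\ell}$ solve Eq.~\eqref{pde} in dimension one, with
\[
\varphi_{k,\ell}(T,y)=\ln\int_{\mathbb R}e^{xy-\beta U_k(x)-\ell x^2/2}\,\de x .
\]
Its value is $+\infty$ if one of the integrals diverges.

\begin{corollary}\label{explicit}
For the cost \eqref{cost}, the free energy converges and is given by Eq.~\eqref{formula2}, with
\beq
\psi(\zeta)=\min_\ell\Big\{\sum_k\pi_k\,\varphi_{k,\ell}(0,0)+\frac\ell2\Big\}-\frac12\ln(2\pi e)-\frac T2 .
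\label{psisep}
\eeq
\end{corollary}

\begin{proof}
We use a Lagrange multiplier for the spherical constraint, as in \cite{Ta06s}. If $\beta U_k(x)=ax^2/2-dx$, direct integration gives
\[
\varphi_{k,\ell}(0,0)=\frac{d^2}{2\chi(0)}+\frac12\int_0^T\frac{\de t}{\chi(t)}+\frac12\ln\frac{2\pi}{\chi(T)},
\qquad\chi(t)=\ell+a-\int_t^T\gamma .
\]
This is finite exactly when $\chi(0)>0$, and it diverges as $\chi(0)\downarrow0$. A bounded perturbation of $U_k$ changes it by a bounded amount. So the minimum in Eq.~\eqref{psisep} is attained in the interior of the domain of finiteness, and it is continuous in the weights of $\zeta$. By Lemma~\ref{tangent}(i), it suffices to treat the case where $\zeta$ has an atom at $0$.

Run the recursion for the product measure $\prod_ie^{-\beta U_{k(i)}(x_i)-\ell x_i^2/2}\de x_i$ on $\mathbb R^N$. Its value is $N\sum_k\pi_k\varphi_{k,\ell}(0,0)+o(N)$. Now restrict this measure to the shell $\big||x|^2/N-1\big|\le\epsilon$. Radial projection onto $\Sph$ changes the exponent by $O(\epsilon)(N+\sqrt N|X|)$. By Eq.~\eqref{control}, the value for the shell is therefore
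\[
N\Big[\psi_P(\zeta)+\frac T2-\frac\ell2+\frac12\ln(2\pi e)+O(\epsilon)+o(1)\Big].
\]
Restriction lowers the value, which gives the upper bound in Eq.~\eqref{psisep}.

At the minimizing $\ell$, stationarity gives $\EE_Q|x|^2/N\to1$. The coordinates are independent under $Q$, so the shell has probability tending to one. The proof of Lemma~\ref{change} applies unchanged, with $\zeta'=\zeta$. It shows that the restriction costs $o(N)$, which gives the lower bound.

Finally, $\psi$ is convex. Freezing $\ell$ gives a function that is smooth in the positive weights and touches $\psi$ from above. So $\psi$ is differentiable, and Theorem~\ref{main}(c) applies.
\end{proof}

\subsection{Hard constraints at zero temperature}

Let $H$ be independent of the constraints. Suppose that, with probability tending to one,
\beq
|H(x)|\le LN,\qquad|H(x)-H(x')|\le L\sqrt N\,|x-x'|\qquad\text{on }\Sph .
\label{lip}
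\eeq
This holds for the costs \eqref{cost}, and for all quadratic forms of bounded operator norm. Fix a smooth convex function $\Omega$ with bounded derivatives, which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Take the Boltzmann weight $e^{-\beta H}$ and
\[
\phi(y)=-\beta^2\,\Omega(\sigma-y).
\]
Let $e_N(\beta,\sigma)$ be $-1/\beta$ times the variational expression in Eq.~\eqref{formula}. We set $E_N=+\infty$ if the constraints cannot be satisfied. A bar denotes the minimum with $L+1$, so $\bar E_N=L+1$ means that the instance is unsatisfiable.

\begin{theorem}\label{ground}
Assume Eq.~\eqref{lip}. For every $\sigma\in\mathbb R$ and $\tau\in(0,1)$, and all sufficiently large $\beta$, with probability tending to one
\beq
\bar E_N(\sigma-\tau)-\tau\le\bar e_N(\beta,\sigma)\le\bar E_N(\sigma)+\tau .
\label{sandwich}
\eeq
Suppose in addition that $e_N(\beta,\sigma)$ has a deterministic limit for all $\beta$ and $\sigma$, as in Corollary~\ref{explicit}. Put $\bar e(\sigma)=\limsup_{\beta\to\infty}\lim_{N\to\infty}\bar e_N(\beta,\sigma)$. Then $\bar E_N(\sigma)\to\bar e(\sigma)$ in probability at every continuity point of the non-decreasing function $\bar e$, hence for all but countably many $\sigma$.
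\end{theorem}

\begin{proof}
By Theorem~\ref{main}, it suffices to prove Eq.~\eqref{sandwich} with $e=-(\beta N)^{-1}\ln Z$ in place of $e_N$. We condition on $H$. In this proof constants do not depend on $\beta$. Let $A$ be the matrix with rows $\xi^\mu/\sqrt N$. Its norm is bounded with high probability.

If a ground state exists, integrate over the cap of radius $\beta^{-2}\sqrt N$ around it. The exponent varies by $O(N)$ on this cap, and the cap has measure at least $e^{-CN\ln\beta}$. So $e\le E_N(\sigma)+C\beta^{-1}\ln\beta$. This is the right inequality.

For the left one, we may assume $e\le L+1$. There is an $x$ with $H(x)+\beta\sum_\mu\Omega(\sigma-y_\mu(x))\le Ne$. Put $\sigma_1=\sigma-\tau/3$. The point $x$ violates the margin $\sigma_1$ on a set of at most $\epsilon N$ constraints, where $\epsilon\to0$ as $\beta\to\infty$. We repair these violations in two steps.

\emph{First we make them small in $\ell^2$.} Fix a small $\theta>0$. For a set $I$ of constraints define
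\[
\mathcal E(I)=\min_{x\in\Sph}\Big\{\frac{H(x)}N+\frac{2L+2}{\theta}\Big[\frac1N\sum_{\mu\notin I}\big(\sigma_1-y_\mu(x)\big)_+^2\Big]^{1/2}\Big\}.
\]
We have just shown that $\mathcal E(I)\le e$ for some $I$ with $|I|\le\epsilon N$. For a fixed such $I$, the minimizer is independent of the omitted rows. Hence $\EE\,\mathcal E(\emptyset)\le\EE\,\mathcal E(I)+C_\theta\sqrt\epsilon$. Each $\mathcal E(I)$ is $C_\theta/\sqrt N$-Lipschitz in the patterns, and there are at most $e^{CN\epsilon\ln(1/\epsilon)}$ sets $I$. For $\beta$ large, concentration and a union bound give $\mathcal E(\emptyset)\le e+\tau/2$. So there is $x'\in\Sph$ with
\[
H(x')/N\le e+\tau/2,\qquad|(\sigma_1-Ax')_+|\le\theta\sqrt N .
\]

\emph{Then we remove them.} Put $\sigma_2=\sigma-2\tau/3$. We claim that there is $z$ with $|z|\le2\theta\sqrt N$ and $A(x'+z)\ge\sigma_2$ coordinatewise. If not, separation of convex sets gives a unit vector $u\ge0$ with
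\[
2\theta\sqrt N\,|A^{\mathsf T}u|<u\cdot(\sigma_2-Ax')\le\theta\sqrt N-\frac\tau3|u|_1 .
\]
Thus $|A^{\mathsf T}u|<1/2$ for some $u$ in the set $\mathcal U$ of unit vectors with $|u|_1\le3\theta\sqrt N/\tau$. Gordon's inequality \cite{Go88} states that
\[
\sqrt N\,\EE\min_{u\in\mathcal U}|A^{\mathsf T}u|\ge\sqrt{N-1}-\EE\max_{u\in\mathcal U}g\cdot u ,
\]
where $g$ is a standard Gaussian vector in $\mathbb R^M$. For any $R>0$ we have $g\cdot u\le R|u|_1+[\sum_\mu(|g_\mu|-R)_+^2]^{1/2}$. Taking $R$ large and then $\theta$ small, the last expectation is at most $\sqrt N/4$. By concentration, $\min_{\mathcal U}|A^{\mathsf T}u|>1/2$ with high probability. This proves the claim.

For $\theta$ small, the projection of $x'+z$ onto $\Sph$ has margin at least $\sigma-\tau$ and cost at most $N(e+\tau)$. This is the left inequality. The last statement follows by applying Eq.~\eqref{sandwich} at $\sigma$ and at $\sigma+\tau$, and letting $\tau\to0$.
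\end{proof}

\section{Conclusions}

We have computed the free energy of an arbitrary cost function under Gaussian perceptron constraints imposed by a smooth convex penalty. For Lipschitz costs this gives the ground state energy under hard constraints, up to an arbitrarily small shift of the margin. The answer separates the two ingredients of the problem. The constraints enter through a one-dimensional Parisi equation, and the cost enters through its response to a hierarchical Gaussian field. No restriction is placed on the amount of replica symmetry breaking, so the result covers the glassy phase predicted in \cite{SU}, for all three kinds of cost considered there.

We have not analyzed the minimizing order parameter. In particular, we do not prove the conjecture of \cite{SU} that the glassy phase of the toy model is isostatic and jamming critical. The zero-temperature limit of Eqs.~\eqref{formula2} and \eqref{psisep} gives a rigorous starting point for deciding which costs lead to the jamming exponents. Non-convex penalties also remain outside our result, since the right inequality in Eq.~\eqref{Wtan} uses the concavity of $\phi$.

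\begin{thebibliography}{99}
\bibitem{SU} A. Sclocchi and P. Urbani, \emph{High dimensional optimization under non-convex excluded volume constraints}, arXiv:2106.08581.
\bibitem{Ga88} E. Gardner, \emph{The space of interactions in neural network models}, J. Phys. A \textbf{21}, 257 (1988).
\bibitem{GR97} G. Gy\"orgyi and P. Reimann, \emph{Parisi phase in a neuron}, Phys. Rev. Lett. \textbf{79}, 2746 (1997).
\bibitem{FP16} S. Franz and G. Parisi, \emph{The simplest model of jamming}, J. Phys. A \textbf{49}, 145001 (2016).
\bibitem{FPSUZ17} S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, \emph{Universality of the SAT-UNSAT (jamming) threshold in non-convex continuous constraint satisfaction problems}, SciPost Phys. \textbf{2}, 019 (2017).
\bibitem{ST03} M. Shcherbina and B. Tirozzi, \emph{Rigorous solution of the Gardner problem}, Commun. Math. Phys. \textbf{234}, 383 (2003).
\bibitem{Go88} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$}, Lecture Notes in Math. \textbf{1317}, 84 (1988).
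\bibitem{St13} M. Stojnic, \emph{Negative spherical perceptron}, arXiv:1306.3980.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, \emph{The Gaussian min-max theorem in the presence of convexity}, arXiv:1408.4837.
\bibitem{MZZ} A. Montanari, Y. Zhong and K. Zhou, \emph{Tractability from overparametrization: the example of the negative perceptron}, arXiv:2110.15824.
\bibitem{VDRGK} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, \emph{Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula}, arXiv:2502.20003.
\bibitem{OAs} OpenAI, \emph{The free energy of the spherical random perceptron}, preprint, github.com/openai/math (September 2026).
\bibitem{OAi} OpenAI, \emph{The free energy of the Ising random perceptron}, preprint, github.com/openai/math (September 2026).
\bibitem{CCM} F. Camilli, P. Contucci and E. Mingione, \emph{The replica-symmetric formula for the Shcherbina--Tirozzi model}, arXiv:2612.04291.
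\bibitem{CCGM} F. Camilli, P. Contucci, F. Gerace and E. Mingione, \emph{Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula}, arXiv:2612.04281.
\bibitem{Pa13} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model} (Springer, 2013), Chapters 2--4.
\bibitem{Ta06} M. Talagrand, \emph{The Parisi formula}, Ann. of Math. \textbf{163}, 221 (2006).
\bibitem{Gu03} F. Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Commun. Math. Phys. \textbf{233}, 1 (2003).
\bibitem{Mo21} J.-C. Mourrat, \emph{Nonconvex interactions in mean-field spin glass models}, Probab. Math. Phys. \textbf{2}, 281 (2021).
\bibitem{MP20} J.-C. Mourrat and D. Panchenko, \emph{Extending the Parisi formula along a Hamilton--Jacobi equation}, Electron. J. Probab. \textbf{25} (2020).
\bibitem{AC15} A. Auffinger and W.-K. Chen, \emph{The Parisi formula has a unique minimizer}, Commun. Math. Phys. \textbf{335}, 1429 (2015).
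\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014), Chapters 4--5.
\bibitem{PT07} D. Panchenko and M. Talagrand, \emph{Guerra's interpolation using Derrida--Ruelle cascades}, arXiv:0708.3641.
\bibitem{Ta06s} M. Talagrand, \emph{Free energy of the spherical mean field model}, Probab. Theory Relat. Fields \textbf{134}, 339 (2006).
\end{thebibliography}

\end{document}
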